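\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nr}[1]{\Vert #1\Vert_\rho}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
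\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Universality of kernels on homogeneous vector bundles\\ over Riemannian symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Said, Da Costa, Steinert and Mostajeran proved that a non-zero, integrable, positive-definite invariant scalar kernel on a symmetric space of non-compact type is $C_0$-universal. We extend this theorem to a necessary and sufficient condition, valid on every homogeneous vector bundle and in every rank. The spherical transform is now a finite collection of matrix functions, one for each series of tempered representations that occurs in the bundle. The kernel is universal if and only if each matrix function in an explicit subcollection is positive-definite at one point. The subcollection is selected by an inequality of Trombi--Varadarajan type. The remaining series impose no condition, although they contribute to the Plancherel formula. To prove this, we show that the selected series determine every integrable function on the group, and that each of them carries integrable wave packets. Allowing compact and Euclidean factors gives a single criterion which also contains the two compact theorems of the same authors. Applications include differential forms, line bundles over the hyperbolic plane, tensors over positive-definite matrices, and scalar kernels on semisimple Lie groups.
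\end{abstract}

\section{Introduction}

A positive-definite kernel on a locally compact space is $C_0$-universal if its reproducing-kernel Hilbert space is uniformly dense in the continuous functions vanishing at infinity. This property underlies the consistency of kernel methods, and amounts to the ability of the kernel to separate finite measures~\cite{SFL}. For a kernel invariant under a group, one expects to read it from a Fourier transform. On $\R^d$, the condition is that the spectral measure has full support~\cite{CDTU,SFL}.

Following the earlier work~\cite{SSM}, Said, Da Costa, Steinert and Mostajeran~\cite{SDSM} studied this question on symmetric spaces. On a compact symmetric or homogeneous space, they showed that all Fourier coefficients of the kernel must be positive-definite, and that this suffices (Theorems 2.1 and 3.1 of~\cite{SDSM}). On a space $X=G/K$ of non-compact type, they found that every non-zero integrable invariant kernel is universal (Theorem 4.1 of~\cite{SDSM}). The reason is that its spherical transform is a single analytic function, which is non-zero on a dense set as soon as it is non-zero at one point.

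These results concern scalar functions. Vector fields, differential forms and other tensor fields are sections of homogeneous vector bundles, and kernels for such data are in use in machine learning~\cite{RKB}. The aim of this paper is to decide exactly which integrable invariant kernels are universal, on any homogeneous vector bundle.

The scalar argument does not settle this. The Plancherel formula for a bundle involves several series of representations $\pi_{\sigma,\nu}$, each induced from a discrete series representation $\sigma$ of the factor $M$ of a parabolic subgroup $MAN$~\cite{Camporesi}. A kernel has a matrix transform $\hat f(\sigma,\nu)$ on each series. One might expect universality to mean that all of these matrices are invertible for generic $\nu$. This condition is sufficient, but it is not necessary. For example, on an even-dimensional hyperbolic space, a kernel on differential forms can be universal while all its sections are orthogonal to the infinite-dimensional space of square-integrable harmonic forms.

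The correct condition involves only some of the series. Let $\Lambda$ be the Harish-Chandra parameter of $\sigma$, and $\Phi$ the set of all roots of the complexified Lie algebra of $G$. The series will be called \emph{integrable} if
\begin{equation}\label{eq:TV}
\Lambda(\beta^\vee)\;>\;\frac14\sum_{\alpha\in\Phi}|\alpha(\beta^\vee)|
\qquad\text{for every non-compact simple root $\beta$ of $M$.}
\end{equation}
Section~\ref{sec:bundles} contains the main result, Theorem~\ref{th:main}: \emph{an integrable invariant kernel is $C_0$-universal if and only if, on each integrable series, $\hat f(\sigma,\nu)$ is positive-definite for at least one $\nu$.} Universality can therefore be certified by finitely many finite matrices. For the trivial line bundle there is one matrix, of size one, and Theorem 4.1 of~\cite{SDSM} is recovered.

Section~\ref{sec:series} proves the two facts that explain~\eqref{eq:TV}. The integrable series alone determine a function in $L^1(G)$, and each of them carries wave packets belonging to $L^1(G)$. When $M=G$, inequality~\eqref{eq:TV} is the classical criterion for a discrete series representation to be integrable. Its necessity is due to Trombi and Varadarajan~\cite{TV}, and its sufficiency to Hecht and Schmid~\cite{HS76} (see also Mili\v{c}i\'c~\cite{Milicic}). In real rank one, where there are only principal and discrete series, the role of this criterion in $L^p$ harmonic analysis is known from~\cite{Trombi,Barker}. The main work here is to treat the intermediate series which appear in higher rank. For these, the sum in~\eqref{eq:TV} runs over the roots of $G$, so the condition is in general stronger than integrability of $\sigma$ on $M$.

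Several ideas in the proofs come from earlier work. Analytic continuation of the transform is used as in~\cite{SDSM}, and rests on the bound of Helgason and Johnson~\cite{HJ}. The link between Schmid's character identities and the Trombi--Varadarajan condition is due to Hecht and Mili\v{c}i\'c~\cite{HM}. Differential equations along rays are obtained from Jacquet modules by the method of Casselman and Wallach~\cite[Chapter 4]{Wallach}. The alternating sum in Paragraph~\ref{sss:divisor} is a Capelli polynomial, from the theory of polynomial identities~\cite{Rowen}.

Section~\ref{sec:mixed} adds compact and Euclidean factors. The resulting Theorem~\ref{th:mixed} applies to every simply connected Riemannian symmetric space, and contains the three main theorems of~\cite{SDSM}. Section~\ref{sec:examples} works out the criterion in examples.

\section{Bundles over non-compact symmetric spaces}\label{sec:bundles}

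\subsection{Statement of the main result}

Let $X=G/K$ be a Riemannian symmetric space of non-compact type, with Cartan decomposition $\fg=\fk\oplus\fp$ and Cartan involution $\theta$. We take for $G$ the connected subgroup with Lie algebra $\fg$ of the simply connected complex group with Lie algebra $\fg_\C$. It covers every connected linear group with Lie algebra $\fg$, in particular the identity component of the isometry group, so all bundles homogeneous under such a group are included.

Let $(\tau,V)$ be any finite-dimensional unitary representation of $K$. A section of $E=G\times_KV$ is a function $u:G\to V$ with $u(xk)=\tau(k)^{-1}u(x)$. This defines $C_0(X,E)$ and $L^1(X,E)$. An invariant kernel on $E$ has the form $\cK(x,y)=f(x^{-1}y)$, where $f:G\to\End V$ satisfies
\begin{equation}\label{eq:equiv}
f(k_1gk_2)=\tau(k_1)f(g)\tau(k_2)\qquad (k_1,k_2\in K).
\end{equation}
Throughout, kernels are continuous and positive-definite, that is, $\sum_{i,j}\langle\cK(x_i,x_j)v_j,v_i\rangle\geq0$ for all finite families $x_i\in G$, $v_i\in V$. Then $f(g^{-1})=f(g)^*$, and $f$ is bounded and uniformly continuous. The kernel is \emph{integrable} if $\int_G\Vert f(g)\Vert\,dg<\infty$, in which case $f$ vanishes at infinity. It is \emph{$C_0$-universal} if the sections $\cK(\cdot,y)v$ span a dense subspace of $C_0(X,E)$. This is the same as density of the reproducing-kernel Hilbert space, whose norm dominates the uniform norm up to a constant. Real bundles are covered by complexification.

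Let $(\pi,\cH)$ be a unitary representation of $G$, and $\cM_\pi=\Hom_K(\cH,V)$, with the Hilbert--Schmidt scalar product. The transform of $f$ at $\pi$ is the Hermitian endomorphism
\begin{equation}\label{eq:transform}
\hat f(\pi)S=\int_G f(g)\,S\,\pi(g^{-1})\,dg\qquad(S\in\cM_\pi).
\end{equation}
Since convolution by $f$ is a positive operator on $L^2(G,V)$, the transform is positive-semidefinite whenever $\pi$ is tempered (weakly contained in the regular representation). For such $\pi$ with $\dim\cM_\pi<\infty$, it is therefore positive-definite exactly when it is invertible.

The representations we need are the following~\cite{Knapp}. A \emph{series} consists of a parabolic subgroup $P=MAN$, possibly $G$ itself, and a discrete series representation $\sigma$ of $M$. It is a \emph{principal series} if $P$ is minimal. For $\nu\in\fa^*_\C$, let $\pi_{\sigma,\nu}$ be the representation induced from $\sigma\otimes e^{\ii\nu}$. It acts on the space $\cH$ of square-integrable functions $h$ from $K$ to the space of $\sigma$, with $h(km)=\sigma(m)^{-1}h(k)$ for $m\in K\cap M$, by
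\begin{equation}\label{eq:induced}
(\pi_{\sigma,\nu}(g)h)(k)=e^{-(\ii\nu+\rho_P)(H_P(g^{-1}k))}\,\sigma(m(g^{-1}k))^{-1}\,h(\kappa(g^{-1}k)).
\end{equation}
Here $g\in\kappa(g)m(g)e^{H_P(g)}N$ according to $G=KMAN$, and $\rho_P$ is half the trace of $\fa$ on $\fn$. The action of $K$ does not depend on $\nu$. Hence the transforms $\hat f(\sigma,\nu)=\hat f(\pi_{\sigma,\nu})$, for $\nu\in\fa^*$, act on one finite-dimensional space $\cM_\sigma$. Up to conjugation by $K$, only finitely many series have $\cM_\sigma\neq0$.

Choose a Cartan subalgebra $\ft\subset\fk\cap\fm$ of $\fm$. Let $\Phi$ be the root system of $\fg_\C$ with respect to $\fh=\ft\oplus\fa$. The roots are real on $\fh_\R=\ii\ft\oplus\fa$, which contains the coroots $\alpha^\vee$. Linear forms on one summand of $\fh_\R$ are extended by zero on the other. The roots of $M$ are those vanishing on $\fa$. Such a root is compact or non-compact according as its root space lies in $\fk_\C$ or $\fp_\C$. Let $\Lambda\in(\ii\ft)^*$ be a Harish-Chandra parameter of $\sigma$; it is unique up to conjugation by $K\cap M$. The numbers $\Lambda(\alpha^\vee)$, for roots $\alpha$ of $M$, are non-zero integers. The roots for which they are positive form a positive system $\Psi$, and ``simple'' always refers to $\Psi$.

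If $\ad Y$ is diagonalisable on $\fg_\C$ with real eigenvalues, let $\nr{Y}$ be half the sum of its positive eigenvalues. This is invariant under conjugation, and on $\fh_\R$ it is the norm $\frac14\sum_{\alpha\in\Phi}|\alpha(Y)|$. Thus, by~\eqref{eq:TV}, the series is integrable when
$$
\Lambda(\beta^\vee)>\nr{\beta^\vee}\qquad\text{for every non-compact simple root $\beta$.}
$$
Principal series are always integrable, as they have no such roots.

\begin{theorem}\label{th:main}
An integrable invariant kernel on $E$ is $C_0$-universal if and only if, for every integrable series with $\cM_\sigma\neq0$, there exists $\nu\in\fa^*$ such that $\hat f(\sigma,\nu)$ is positive-definite.
\end{theorem}

\subsection{Alternative form of universality}

Let $\cA$ be the convolution algebra of integrable functions $a:G\to\End V$ satisfying~\eqref{eq:equiv}. Formula~\eqref{eq:transform} defines a homomorphism $a\mapsto\hat a(\pi)$ on $\cA$. This algebra acts on integrable sections, and on bounded sections, by
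$$
T_au(y)=\int_Ga(y^{-1}x)\,u(x)\,dx .
$$
For $S\in\cM_\pi$ and $h\in\cH$, the \emph{plane wave} $e^\pi_{S,h}(x)=S\pi(x^{-1})h$ is a bounded section. The substitution $x=yg$ gives
\begin{equation}\label{eq:plane}
T_a\,e^\pi_{S,h}=e^\pi_{\hat a(\pi)S,\,h}.
\end{equation}
For $\phi\in L^1(G)$, write $\pi(\phi)=\int_G\phi(g)\pi(g)\,dg$.

\begin{lemma}\label{lem:dual}
Let $\cK$ be an integrable invariant kernel.
\begin{itemize}
\item[(a)] $\cK$ is $C_0$-universal if and only if $T_f$ is injective on $L^1(X,E)$.
\item[(b)] If $u\in L^1(X,E)$ is orthogonal to all plane waves of $\pi$, then $\pi(u_v)=0$ for each component $u_v=\langle u,v\rangle$. This applies in particular when $T_fu=0$ and $\hat f(\pi)$ is onto.
\end{itemize}
\end{lemma}

The next lemma supplies analyticity. Let $C_P$ be the set of $\eta\in\fa^*$ with $\eta(H)\leq\nr{H}$ for all $H\in\fa$. It is a convex neighbourhood of $0$.

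\begin{lemma}\label{lem:tube}
If $h,h'\in\cH$ are $K$-finite and $\phi\in L^1(G)$, then
$\nu\mapsto\int_G\phi(g)\langle\pi_{\sigma,\nu}(g)h,h'\rangle\,dg$
is bounded and continuous on $\fa^*+\ii C_P$, and holomorphic in its interior. In particular, $\hat a(\sigma,\cdot)$ is bounded and real-analytic on $\fa^*$ for each $a\in\cA$.
\end{lemma}

A singular matrix function may have a null space that varies with the parameter. The following lemma produces null vectors within the algebra $\cA$.

\begin{lemma}\label{lem:divisor}
Let $\pi_\omega$ be unitary representations on one Hilbert space, indexed by a non-empty open subset $\Omega$ of a Euclidean space. Assume that they agree on $K$, that $\cM=\cM_{\pi_\omega}$ has finite dimension, and that $\pi_\omega$ is irreducible for a dense set of $\omega$. If $\hat f(\pi_\omega)$ is continuous in $\omega$ and nowhere invertible, there is $b\in\cA$ such that $\hat f(\pi_\omega)\hat b(\pi_\omega)=0$ for all $\omega$, and $\hat b(\pi_\omega)\neq0$ for some $\omega$.
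\end{lemma}

Lemmas~\ref{lem:dual} and~\ref{lem:divisor} hold, with the proofs given below, for any unimodular Lie group and compact subgroup. Inequality~\eqref{eq:TV} enters through the next two propositions.

\begin{proposition}\label{prop:unique}
Let $\phi\in L^1(G)$. If $\pi_{\sigma,\nu}(\phi)=0$ for every integrable series and every $\nu\in\fa^*$, then $\phi=0$.
\end{proposition}

Let $\mathcal E$ be the space of entire functions $\psi$ on $\fa^*_\C$ such that $(1+|\nu|)^j\psi(\nu)$ is bounded on $\{|\im\nu|\leq R\}$, for all $j$ and $R$. When $\fa=0$, integration over $\fa^*$ means evaluation at $0$.

\begin{proposition}\label{prop:packet}
Consider an integrable series, and $K$-finite vectors $h,h'\in\cH$. There is a non-zero polynomial $q$ on $\fa_\C^*$ such that, for every $\psi\in\mathcal E$, the wave packet
\begin{equation}\label{eq:packet}
g\longmapsto\int_{\fa^*}q(\nu)\,\psi(\nu)\,\langle\pi_{\sigma,\nu}(g)h,h'\rangle\,d\nu
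\end{equation}
belongs to $L^1(G)$.
\end{proposition}

Since $\mathcal E$ is stable under multiplication by polynomials, $q$ can be replaced by any non-zero multiple. One polynomial therefore serves for finitely many pairs $h,h'$.

We also use two theorems of Harish-Chandra~\cite{HC} (see~\cite[Chapters XIII--XIV]{Knapp}). Call $\nu\in\fa^*$ \emph{regular} if $\nu(\alpha^\vee)\neq0$ for every $\alpha\in\Phi$ which is not a root of $M$. This excludes finitely many hyperplanes. First, $\pi_{\sigma,\nu}$, which is unitary and tempered for all real $\nu$, is irreducible for regular $\nu$. Second, by the Plancherel theorem, a function $\phi\in L^1(G)$ vanishes if $\pi_{\sigma,\nu}(\phi)=0$ for \emph{all} series and all real $\nu$.

\subsection{Proof of the main result}\label{ss:proof}

The three lemmas are proved at the end of this section, and the two propositions in Section~\ref{sec:series}. We first deduce Theorem~\ref{th:main} from them.

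Suppose the condition of the theorem holds, and let $u\in L^1(X,E)$ satisfy $T_fu=0$. On an integrable series with $\cM_\sigma\neq0$, the function $\det\hat f(\sigma,\cdot)$ is real-analytic and not identically zero. So $\hat f(\sigma,\nu)$ is onto for a dense set of $\nu$; this is trivially true if $\cM_\sigma=0$. By Lemma~\ref{lem:dual}(b), $\pi_{\sigma,\nu}(u_v)=0$ for these $\nu$, and by continuity for all real $\nu$. Proposition~\ref{prop:unique} gives $u=0$. The kernel is universal by Lemma~\ref{lem:dual}(a).

Conversely, suppose $\hat f(\sigma,\nu)$ is singular for all $\nu\in\fa^*$, on some integrable series. Take $b$ from Lemma~\ref{lem:divisor}, with $\Omega=\fa^*$. Choose $S\in\cM_\sigma$ and a $K$-finite $h$ such that the bounded continuous function $w(\nu)=(\hat b(\sigma,\nu)S)h$ is not identically zero. The vectors $S^*v$ are $K$-finite. By Proposition~\ref{prop:packet}, there is thus a polynomial $q\neq0$ such that
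$$
u_\psi=\int_{\fa^*}q(\nu)\psi(\nu)\,e^{\pi_{\sigma,\nu}}_{S,h}\,d\nu
$$
belongs to $L^1(X,E)$ for every $\psi\in\mathcal E$. Put $u=T_bu_\psi\in L^1(X,E)$. By Fubini's theorem and~\eqref{eq:plane},
$$
u=\int_{\fa^*}q(\nu)\psi(\nu)\,e^{\pi_{\sigma,\nu}}_{\hat b(\sigma,\nu)S,\,h}\,d\nu,
\qquad
T_fu=\int_{\fa^*}q(\nu)\psi(\nu)\,e^{\pi_{\sigma,\nu}}_{\hat f(\sigma,\nu)\hat b(\sigma,\nu)S,\,h}\,d\nu=0 .
$$
The section $u$ is continuous, and its value at the identity is $\int q\psi w\,d\nu$. Take $\psi(\nu)=e^{-(\nu,\nu)+\ii\nu(H)}$ with $H\in\fa$, where $(\cdot,\cdot)$ is the complex-bilinear extension of the scalar product. As a function of $H$, this value is the Euclidean Fourier transform of the non-zero integrable function $q(\nu)e^{-(\nu,\nu)}w(\nu)$. Hence $u\neq0$ for some $H$, and the kernel is not universal. \qed

\subsubsection{Proof of Lemma \ref{lem:dual}}

For $u\in L^1(X,E)$, one has $\int_G\langle u(x),\cK(x,y)v\rangle\,dx=\langle T_fu(y),v\rangle$. So $T_fu=0$ exactly when $u$ annihilates the span of the sections $\cK(\cdot,y)v$. If this span is dense, then $u=0$. If it is not dense, it is annihilated by a non-zero functional on $C_0(X,E)$, which can be represented by a finite $V$-valued measure on $G$. The span is invariant under left translations. It is therefore also annihilated by the left convolutions of this measure with functions in $C_c(G)$. By using an approximate identity, one of these convolutions is still a non-zero functional. It has an integrable density, which can be averaged over $K$ to become a section without changing the functional. This proves (a).

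For (b), let $S:\cH\to V$ be any bounded linear map. As $u$ is a section, $\int_G\langle u(x),S\pi(x^{-1})h\rangle\,dx$ does not change when $S$ is replaced by $\int_K\tau(k)S\pi(k^{-1})\,dk\in\cM_\pi$. It is therefore zero. The choice $S=\langle\cdot,h_1\rangle v$ gives $\langle\pi(u_v)h_1,h\rangle=0$. Finally, $f(g^{-1})=f(g)^*$ and~\eqref{eq:plane} imply
$$
\int_G\langle T_fu,e^\pi_{S,h}\rangle\,dx=\int_G\langle u,e^\pi_{\hat f(\pi)S,h}\rangle\,dx,
$$
which gives the last assertion. \qed

\subsubsection{Proof of Lemma \ref{lem:tube}}

The matrix coefficient is entire in $\nu$. By dominated convergence, it suffices to bound it uniformly for $g\in G$ and $\im\nu\in C_P$. Since $K$-finite vectors are bounded functions on $K$, formula~\eqref{eq:induced} gives
$$
|\langle\pi_{\sigma,\nu}(g)h,h'\rangle|\leq\Vert h\Vert_\infty\Vert h'\Vert_\infty\,I(\im\nu),
\qquad I(\eta)=\int_Ke^{(\eta-\rho_P)(H_P(g^{-1}k))}\,dk .
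$$
Choose a minimal parabolic subgroup $P_0\subset P$. Its half-sum of positive restricted roots is $\rho=\rho_P+\rho_M$, where $\rho_M$ is the corresponding half-sum for $M$. Then $I(\eta)$ is the value at $\zeta=\eta+\rho_M$ of Harish-Chandra's integral $\int_Ke^{(\zeta-\rho)(H_{P_0}(g^{-1}k))}dk$. This integral is invariant under the restricted Weyl group acting on $\zeta$ (see~\cite{HJ}), and it equals $1$ at $\zeta=\rho$.

If $Q$ is any parabolic subgroup with Levi factor $MA$, then $\rho_Q+\rho_M$ is the half-sum of a positive system, so it is a Weyl conjugate of $\rho$. Thus $I(\rho_Q)=1$. Since $\nr{H}=\max_Q\rho_Q(H)$ on $\fa$, the set $C_P$ is the convex hull of the $\rho_Q$. The function $I$ is convex, so $I\leq1$ on $C_P$. \qed

\subsubsection{Proof of Lemma \ref{lem:divisor}}\label{sss:divisor}

The rank of $\hat f(\pi_\omega)$ is maximal on a non-empty open set. Choose $\omega_0$ in this set with $\pi=\pi_{\omega_0}$ irreducible. We claim that $a\mapsto\hat a(\pi)$ maps $\cA$ onto $\End\cM$. By irreducibility and von Neumann's density theorem, the operators $S\mapsto\int a(g)S\pi(g^{-1})\,dg$, with $a\in L^1(G,\End V)$ arbitrary, are weakly dense among the bounded operators on $\Hom(\cH,V)$. Averaging $a$ over $K\times K$, so that it satisfies~\eqref{eq:equiv}, compresses this operator to $\cM$. The image of $\cA$ is thus a dense subspace of the finite-dimensional space $\End\cM$, which proves the claim.

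Let $r$ be the dimension of $\hat f(\pi)\End\cM$. For $a_0,\dots,a_r,c_1,\dots,c_r\in\cA$, put
$$
b=\sum_s\sgn(s)\;a_{s(0)}*c_1*(f*a_{s(1)})*\cdots*c_r*(f*a_{s(r)}),
$$
where $s$ runs over the permutations of $\{0,\dots,r\}$. At any $\omega$, the product $\hat f\hat b$ is an alternating multilinear function of the $r+1$ matrices $\hat f\hat a_j$. These lie in $\hat f(\pi_\omega)\End\cM$, whose dimension is at most $r$. Hence $\hat f\hat b=0$ on $\Omega$.

At $\omega_0$, choose $\hat a_0\neq0$ with $\hat f\hat a_0=0$, and choose $a_1,\dots,a_r$ so that the matrices $z_j=\hat f\hat a_j$ are linearly independent. Only permutations fixing $0$ contribute, and
$$
\hat b(\pi)=\sum_{s(0)=0}\sgn(s)\;\hat a_0\,\hat c_1\,z_{s(1)}\cdots\hat c_r\,z_{s(r)}.
$$
As the $\hat c_j$ run over the matrix units, the entries of this matrix run over all coordinates of the non-zero tensor $\hat a_0\otimes(z_1\wedge\dots\wedge z_r)$. So $\hat b(\pi)\neq0$ for a suitable choice of the $c_j$. \qed

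\section{Integrable series}\label{sec:series}

\subsection{Background from representation theory}

Four published results are needed for Propositions~\ref{prop:unique} and~\ref{prop:packet}. A Harish-Chandra module is a finitely generated admissible $(\fg,K)$-module. The one formed by the $K$-finite vectors of $\pi_{\sigma,\nu}$ is denoted $\cV_{\sigma,\nu}$. Its infinitesimal character is $\Lambda+\ii\nu$.

\paragraph{(F1) Schmid's identities.}
Let $\beta$ be a non-compact simple root and $m=\Lambda(\beta^\vee)$. The Cayley transform through $\beta$ carries $\beta$ to a real root $\beta'$ of a Cartan subalgebra with split part $\fa'=\fa\oplus\R\beta'^\vee$. The root $\beta'$ vanishes on $\fa$, and $\beta'^\vee$ is conjugate to $\beta^\vee$. There are a parabolic subgroup $P'=M'A'N'\subset P$ and a discrete series representation $\sigma'$ of $M'$ such that $\sigma$ is infinitesimally a subquotient of the representation of $M$ induced from $\sigma'\otimes e^{m\beta'/2}$. See~\cite{Schmid}, \cite{SV} and~\cite[Chapter 8]{Vogan}. By induction in stages, $\cV_{\sigma,\nu}$ is a subquotient of $\cV_{\sigma',\,\nu-\ii m\beta'/2}$.

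\paragraph{(F2) Exponents.}
Fix a maximal abelian subspace $\fa_0\subset\fp$ and a closed positive chamber $\fa_0^+$, with half-sum $\rho$. On this chamber, $\rho(H)=\nr{H}$. Let $\bar\fn_0$ be the sum of the negative restricted root spaces. For $H\in\fa_0^+$, let $\bar\fn_H\subset\bar\fn_0$ be the sum of the eigenspaces of $\ad H$ with negative eigenvalues.

For a Harish-Chandra module $\cV$, the space $\cV/\bar\fn_0\cV$ has finite dimension, and by Casselman's theorem it is non-zero if $\cV\neq0$. The space $\cV/\bar\fn_H\cV$ is a Harish-Chandra module for the centraliser of $H$ \cite[Chapters 3--4]{Wallach}. It is therefore a finite sum of generalised eigenspaces of $H$. Casselman's theorem, applied to each of them, shows that the eigenvalues of $H$ on $\cV/\bar\fn_H\cV$ also occur on $\cV/\bar\fn_0\cV$. If $\cV$ comes from a tempered unitary representation, all eigenvalues of $H$ on $\cV/\bar\fn_0\cV$ have real part at most $-\rho(H)$ \cite{Milicic,HS83}.

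\medskip
The last two results concern translation. For an integral weight $\mu$, let $F_\mu$ be the irreducible finite-dimensional module with extreme weight $\mu$. For a module $\cV$ with infinitesimal character $\lambda$, let $\cV[\mu]$ be the summand of $\cV\otimes F_\mu$ with generalised infinitesimal character $\lambda+\mu$. This operation is exact.

\paragraph{(F3) Translation of discrete series.}
Let $\mu$ be an extreme weight of a finite-dimensional representation of $M$ which is irreducible under $\fm_\C$. Suppose $(\Lambda+\mu)(\alpha^\vee)\geq0$ for all $\alpha\in\Psi$. If these inequalities are strict, then $\sigma[\mu]$ is a discrete series module. If equality holds for a compact simple root, then $\sigma[\mu]=0$. See~\cite{Zuckerman}, \cite[Section 1]{KZ} and~\cite[Chapter XII]{Knapp}.

\paragraph{(F4) Translation of highest weight modules.}
Let $\fb$ be a Borel subalgebra of $\fg_\C$, with a fixed Cartan subalgebra, and $\delta$ the half-sum of its roots. Let $\cW\neq0$ be generated by a $\fb$-eigenvector of weight $\eta-\delta$, where $\eta$ vanishes on no coroot. Suppose $(\eta+\mu)(\gamma^\vee)\geq0$ for every root $\gamma$ such that $\eta(\gamma^\vee)$ is a positive integer. Suppose also that no root $\gamma$ of $\fb$ satisfies
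\begin{equation}\label{eq:wall}
\eta(\gamma^\vee)>0\quad\text{and}\quad(\eta+\mu)(\gamma^\vee)=0 .
\end{equation}
Then $\cW[\mu]$ is non-zero and is generated by a $\fb$-eigenvector of weight $\eta+\mu-\delta$. This is Jantzen's theorem for Verma modules and for simple modules \cite[Sections 7.6--7.9]{Humphreys}, and follows for $\cW$ by exactness.

\subsection{Proof of Proposition \ref{prop:unique}}

By the Plancherel theorem, it suffices to show that $\pi_{\sigma,\nu}(\phi)=0$ for all series and all real $\nu$. Otherwise, choose a series for which this fails, with $\dim\fa$ as large as possible. It is not integrable, so there is a non-compact simple root $\beta$ with $m=\Lambda(\beta^\vee)\leq\nr{\beta^\vee}$. Take $P'$, $\sigma'$ and $\beta'$ from (F1).

The reflection $s_{\beta'}$ preserves the norm $\nr{\cdot}$. For $H\in\fa'$, it follows that
$$
\nr{H}\;\geq\;\tfrac12\nr{H-s_{\beta'}H}\;=\;\tfrac12|\beta'(H)|\,\nr{\beta^\vee}\;\geq\;\tfrac m2|\beta'(H)| .
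$$
Thus $\pm m\beta'/2\in C_{P'}$. Fix $\nu\in\fa^*$ and $K$-finite vectors $h,h'$ for the series of $\sigma'$. By Lemma~\ref{lem:tube}, the function
$$
z\longmapsto\int_G\phi(g)\,\langle\pi_{\sigma',\,\nu+z\beta'/2}(g)h,h'\rangle\,dg
$$
is continuous on the strip $|\im z|\leq m$ and holomorphic inside it. It vanishes for real $z$, since $\dim\fa'>\dim\fa$. Hence it vanishes at $z=-\ii m$.

The $K$-finite matrix coefficients of a subquotient are among those of the whole module. By (F1), $\phi$ therefore integrates to zero against all $K$-finite matrix coefficients of $\pi_{\sigma,\nu}$. This contradicts the choice of the series. \qed

\subsection{Proof of Proposition \ref{prop:packet}}

Fix an integrable series, and write $\pi_\nu=\pi_{\sigma,\nu}$ and $\cV_\nu=\cV_{\sigma,\nu}$. Along a ray in $\fa_0^+$, a matrix coefficient behaves like a sum of exponentials, with exponents that are affine in $\nu$. An exponent which depends on $\nu$ can be made as negative as needed by moving the contour in~\eqref{eq:packet}. The following lemma shows that the other exponents are already smaller than $-2\rho(H)$.

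\begin{lemma}\label{lem:exponents}
Let $0\neq H\in\fa_0^+$, and let $\nu\in\fa^*$ be regular. Every eigenvalue of $H$ on $\cV_\nu/\bar\fn_H\cV_\nu$ has the form
\begin{equation}\label{eq:sY}
s_Y(\nu)=-\rho(H)-\Lambda(Y)-\ii\nu(Y),
\end{equation}
where $Y\in\fh_\R$ is conjugate to $-H$, and either $Y\notin\ii\ft$ or $\Lambda(Y)>\rho(H)$.
\end{lemma}

Its proof uses a convexity statement. Let $W_c$ be the group generated by the reflections in the compact simple roots.

\begin{lemma}\label{lem:cone}
Let $0\neq Y\in\ii\ft$. If $wY$ is a non-negative combination of simple coroots for every $w\in W_c$, then $\Lambda(Y)>\nr{Y}$.
\end{lemma}

Assuming these lemmas, the proposition is obtained in four steps. In the first three, a unit vector $H\in\fa_0^+$ is fixed, and $\bar\fn=\bar\fn_H$.

\paragraph{Step 1: the exponents.}
Only finitely many $Y$ satisfy the conditions of Lemma~\ref{lem:exponents}, and these conditions do not involve $\nu$. For each such $Y$, there is $\eta_Y\in\fa^*$ with $-\rho(H)-\Lambda(Y)+\eta_Y(Y)<-2\rho(H)$. Indeed, $\eta_Y(Y)$ can be prescribed if $Y\notin\ii\ft$, and otherwise $\eta_Y=0$ will do. We can thus fix $R,\varepsilon>0$ such that, with $D=2\rho(H)+3\varepsilon$,
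$$
|\eta_Y|\leq R\qquad\text{and}\qquad\re s_Y\leq-D\ \text{ on }\ \fa^*+\ii\eta_Y .
$$
Let $\gamma_0$ be the least positive eigenvalue of $\ad H$. Choose an integer $k$ with $k\gamma_0\geq R+D$.

Let $s_1,\dots,s_J$ be the distinct affine functions obtained by adding to some $s_Y$ a sum of fewer than $k$ eigenvalues of $\ad H$ on $\bar\fn$. For each $j$, there is $\eta_j$ with
\begin{equation}\label{eq:shift}
|\eta_j|\leq R\qquad\text{and}\qquad\re s_j\leq-D\ \text{ on }\ \fa^*+\ii\eta_j .
\end{equation}
As an $H$-module, $\bar\fn^l\cV_\nu/\bar\fn^{l+1}\cV_\nu$ is a quotient of $\bar\fn^{\otimes l}\otimes\cV_\nu/\bar\fn\cV_\nu$. Put $p(\nu,z)=\prod_j(z-s_j(\nu))$. By (F2) and Lemma~\ref{lem:exponents}, for each regular $\nu$ there is $n\geq1$ such that
\begin{equation}\label{eq:pointwise}
p(\nu,\pi_\nu(H))^nh\in\bar\fn^k\cV_\nu .
\end{equation}

\paragraph{Step 2: a differential equation for all $\nu$.}
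The underlying space of $\cV_\nu$ does not depend on $\nu$, and has a countable basis $(h_l)$. By~\eqref{eq:induced}, an element of the enveloping algebra, applied to a fixed vector, gives a polynomial in $\nu$ with values in a finite-dimensional subspace. Let $Z_i$ be the finitely many products of $k$ elements from a basis of $\bar\fn$ made of restricted root vectors. The vectors $\pi_\nu(Z_i)h_l$ span $\bar\fn^k\cV_\nu$.

We claim that, for some $n$ and $L$, the left-hand side of~\eqref{eq:pointwise} lies in the span of the $\pi_\nu(Z_i)h_l$ with $l\leq L$, over the field $\C(\nu)$ of rational functions. If this fails for a pair $(n,L)$, adjoining that vector increases the rank over $\C(\nu)$. The points $\nu$ at which it lies in the corresponding span over $\C$ are then zeros of a non-zero minor. If it failed for all pairs, \eqref{eq:pointwise} would cover the regular set by countably many null sets, which is impossible.

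Clearing denominators gives polynomials $q_0\neq0$ and $r_{il}$ with
\begin{equation}\label{eq:generic}
q_0(\nu)\,p(\nu,\pi_\nu(H))^nh=\sum_{i}\sum_{l\leq L}r_{il}(\nu)\,\pi_\nu(Z_i)h_l\qquad\text{for all }\nu\in\fa^*_\C .
\end{equation}
For $H'\in\fa_0$ and $t\geq0$, put $a=e^{tH+H'}$ and $c(\nu,t)=\langle\pi_\nu(a)h,h'\rangle$. Below, $B$ denotes a quantity $C(1+|\nu|)^Ce^{C|H'|}$, where $C$ is independent of $\nu,t,H'$ and may change from line to line.

By~\eqref{eq:induced}, $\pi_\nu(a)$ is the unitary operator $\pi_{\re\nu}(a)$ followed by multiplication by $e^{\im\nu(H_P(a^{-1}\,\cdot\,))}$. Since $|H_P(a^{-1}\,\cdot\,)|\leq|\log a|$ on $K$, we have $\Vert\pi_\nu(a)\Vert\leq e^{R(t+|H'|)}$ for $|\im\nu|\leq R$. Moreover, $\pi_\nu(a)\pi_\nu(Z_i)=e^{-\gamma_i(tH+H')}\pi_\nu(Z_i)\pi_\nu(a)$, where $\gamma_i\in\fa_0^*$ satisfies $\gamma_i(H)\geq k\gamma_0$. Apply $\pi_\nu(a)$ to~\eqref{eq:generic}, pair with $h'$, and move $Z_i$ onto $h'$ using $\pi_\nu(g)^*=\pi_{\bar\nu}(g^{-1})$. As $k\gamma_0\geq R+D$, this gives the case $d=0$ of
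\begin{equation}\label{eq:ode}
\big|\partial_t^d\,q_0(\nu)\,p(\nu,\partial_t)^nc(\nu,t)\big|\leq B\,e^{-Dt}\qquad(|\im\nu|\leq R).
\end{equation}
The same bound holds for each fixed $d$, because applying $\pi_\nu(H)$ to the right-hand side of~\eqref{eq:generic} gives an expression of the same form. Also, $|\partial^d_tc(\nu,0)|\leq B$ for each fixed $d$ and $|\im\nu|\leq R$.

\paragraph{Step 3: moving the contours.}
The polynomials $p_j(\nu,z)=\prod_{i\neq j}(z-s_i(\nu))^n$ have no common factor in $\C(\nu)[z]$. Hence there are polynomials $d_j(\nu,z)$ and $q_1(\nu)\neq0$ with $\sum_jd_jp_j=q_1$. Put
$$
c_j=q_0(\nu)\,d_j(\nu,\partial_t)\,p_j(\nu,\partial_t)\,c,\qquad q_H=q_0q_1 .
$$
Then $\sum_jc_j=q_Hc$. By~\eqref{eq:ode}, the function $g_j=(\partial_t-s_j)^nc_j$ is bounded by $Be^{-Dt}$. Variation of constants gives
$$
c_j(\nu,t)=\sum_{l<n}\frac{t^l}{l!}\,e^{s_jt}\,\big((\partial_t-s_j)^lc_j\big)(\nu,0)+\int_0^t\frac{(t-t')^{n-1}}{(n-1)!}\,e^{s_j(t-t')}g_j(\nu,t')\,dt' .
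$$
By~\eqref{eq:shift}, it follows that $|c_j(\nu,t)|\leq B(1+t)^ne^{-Dt}$ on $\fa^*+\ii\eta_j$.

For fixed $t$ and $H'$, the function $c_j$ is entire in $\nu$, with polynomial growth on $|\im\nu|\leq R$. By Cauchy's theorem, the integral of $\psi c_j$ over $\fa^*$ equals its integral over $\fa^*+\ii\eta_j$. Summing over $j$,
\begin{equation}\label{eq:ray}
\left|\int_{\fa^*}q_H(\nu)\psi(\nu)\langle\pi_\nu(e^{tH+H'})h,h'\rangle\,d\nu\right|\leq C_\psi\,e^{C|H'|}\,e^{-(2\rho(H)+2\varepsilon)t},
\end{equation}
where $C$ does not depend on $\psi\in\mathcal E$.

\paragraph{Step 4: integration over $G$.}
Choose $0<\vartheta\leq1$ with $(C+2|\rho|)\vartheta\leq\varepsilon$. The points $\tilde H=tH+H'$ with $|H'|<\vartheta t$ form an open cone containing $H$, which is independent of $\psi$. On this cone, the right-hand side of~\eqref{eq:ray} is at most $C_\psi\,e^{-2\rho(\tilde H)-\varepsilon|\tilde H|/2}$. By compactness, finitely many such cones cover $\fa_0^+\setminus\{0\}$, including its walls.

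Carry this out for every pair of vectors from bases of the finite-dimensional spaces spanned by $Kh$ and $Kh'$. Let $q$ be the product of all the polynomials $q_H$ so obtained. There is then $\varepsilon'>0$ such that the wave packet~\eqref{eq:packet} is at most $C'_\psi\,e^{-2\rho(\tilde H)-\varepsilon'|\tilde H|}$ in absolute value on $Ke^{\tilde H}K$, for all $\tilde H\in\fa_0^+$. In these coordinates, the density of the Haar measure is at most a constant times $e^{2\rho(\tilde H)}$. The wave packet is therefore integrable. \qed

\subsubsection{Proof of Lemma \ref{lem:cone}}

Let $\Gamma$ be the set of coroots $w\beta^\vee$, with $w\in W_c$ and $\beta$ a non-compact simple root. Let $\xi\in(\ii\ft)^*$ be non-negative on $\Gamma$. Choose $w\in W_c$ such that $w\xi$ is non-negative on the compact simple coroots. Since $\Gamma$ is $W_c$-invariant, $w\xi$ is non-negative on all simple coroots. So $\xi(Y)=(w\xi)(wY)\geq0$. By Farkas' lemma, $Y=\sum_{\gamma^\vee\in\Gamma}t_\gamma\gamma^\vee$, with $t_\gamma\geq0$ not all zero.

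The expansion of $\gamma^\vee=w\beta^\vee$ in simple coroots contains $\beta^\vee$ with coefficient $1$, so all its coefficients are non-negative. As the series is integrable,
$$
\Lambda(\gamma^\vee)\geq\Lambda(\beta^\vee)>\nr{\beta^\vee}=\nr{\gamma^\vee}.
$$
The triangle inequality gives $\Lambda(Y)>\sum t_\gamma\nr{\gamma^\vee}\geq\nr{Y}$. \qed

\subsubsection{Proof of Lemma \ref{lem:exponents}}

Put $\lambda=\Lambda+\ii\nu$. Since $\nu$ is regular, $\lambda$ vanishes on no coroot, and $\lambda(\alpha^\vee)$ is a positive integer exactly when $\alpha\in\Psi$. Call an integral weight $\mu$ of $\fg_\C$ \emph{allowed} if $(\Lambda+\mu)(\alpha^\vee)\geq0$ for all $\alpha\in\Psi$. By our choice of $G$, the module $F_\mu$ is a representation of $G$.

We first recall why translation by an allowed weight commutes with induction (compare~\cite{SV}). The module $\cV_\nu\otimes F_\mu$ has a finite filtration whose quotients are induced from $(\sigma\otimes e^{\ii\nu})\otimes F'$, where $F'$ runs over the irreducible $MA$-constituents of $F_\mu$. The generalised infinitesimal characters of such a tensor product are among the $\lambda+\mu'$, with $\mu'$ a weight of $F'$. Suppose $\lambda+\mu'=w(\lambda+\mu)$ for some $w$ in the Weyl group of $\Phi$. Imaginary parts give $w\nu=\nu$, so $w$ lies in the Weyl group of the roots of $M$. Real parts give
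$$
0\geq|\mu'|^2-|\mu|^2=2\big(\Lambda,\,(\Lambda+\mu)-w(\Lambda+\mu)\big).
$$
The second argument on the right is a non-negative combination of simple roots, and $\Lambda$ is strictly dominant. That argument is therefore zero, so $\mu'=\mu$. Only the constituent containing the extreme weight $\mu$ contributes, and
\begin{equation}\label{eq:commute}
\cV_\nu[\mu]\ \text{ is induced from }\ \sigma[\mu|_\ft]\otimes e^{\ii\nu+\mu|_\fa}.
\end{equation}

Now let $s$ be an eigenvalue of $H$ on $\cV_\nu/\bar\fn_H\cV_\nu$. By (F2), it is also an eigenvalue on the finite-dimensional space $\cV_\nu/\bar\fn_0\cV_\nu$. Choose a Cartan subalgebra $\fh_0\supset\fa_0$ and a Borel subalgebra $\fb\supset\fh_0+\bar\fn_0$. The roots of $\fb$ are non-positive on $H$, and their half-sum satisfies $\delta(H)=-\rho(H)$. By Lie's theorem, the full dual module $\cV_\nu^*$ contains a $\fb$-eigenvector $\ell$ with $H\ell=-s\ell$.

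The submodule $\cW$ generated by $\ell$ has infinitesimal character $-\lambda$. There is thus an inner automorphism $\iota$ of $\fg_\C$, carrying $(\fh_0)_\C$ to $\fh_\C$, such that $\ell$ has weight $-\lambda\circ\iota-\delta$. Put $Y=-\iota(H)\in\fh_\R$. Evaluating the weight at $H$ gives $s=s_Y(\nu)$, and $\nr{Y}=\rho(H)$.

It remains to prove that $\Lambda(Y)>\nr{Y}$ when $Y\in\ii\ft$. For allowed $\mu$, we have $F_\mu^*=F_{-\mu}$, so exactness gives
\begin{equation}\label{eq:inclusion}
\cW[-\mu\circ\iota]\subset\big(\cV_\nu[\mu]\big)^* .
\end{equation}
We apply (F4) to the left-hand side, with $\eta=-\lambda\circ\iota$, for two kinds of $\mu$.

First, let $\mu$ vanish on $\fa$ and be non-negative on the simple coroots. By (F3) and~\eqref{eq:commute}, $\cV_\nu[\mu]$ is unitarily induced from a discrete series, so it is tempered. No root satisfies~\eqref{eq:wall}. By (F4) and~\eqref{eq:inclusion}, the dual of $\cV_\nu[\mu]$ has a $\fb$-eigenvector of weight $-(\lambda+\mu)\circ\iota-\delta$. Thus $-\rho(H)-(\lambda+\mu)(Y)$ is an eigenvalue of $H$ on $\cV_\nu[\mu]/\bar\fn_0\cV_\nu[\mu]$. By (F2), $(\Lambda+\mu)(Y)\geq0$. Replacing $\mu$ by large multiples gives $\mu(Y)\geq0$.

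Since $\theta$ preserves the weight lattice, the integral weights vanishing on $\fa$ form a lattice of full rank in $(\ii\ft)^*$. So the positive multiples of the weights just considered are dense in the cone of all forms on $\ii\ft$ which are non-negative on the simple coroots. By Farkas' lemma, \emph{$Y$ is a non-negative combination of simple coroots}.

Second, let $\alpha$ be a compact simple root. The simple roots of $\Psi$ are part of a base of $\Phi$. There is therefore an integral weight $\mu$ with $\mu(\alpha^\vee)=-\Lambda(\alpha^\vee)$, vanishing on the other simple coroots of $\Psi$. It is allowed, and $\lambda+\mu$ vanishes only on the coroots $\pm\alpha^\vee$. By (F3) and~\eqref{eq:commute}, $\cV_\nu[\mu]=0$. By~\eqref{eq:inclusion} and (F4), some root of $\fb$ must satisfy~\eqref{eq:wall}. This root can only be $-\alpha\circ\iota$. Its value at $H$ is $\alpha(Y)$, so \emph{$\alpha(Y)\leq0$ for every compact simple root $\alpha$}.

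The second conclusion says that $Y$ is antidominant for $W_c$. Hence $wY-Y$ is a non-negative combination of compact simple coroots for each $w\in W_c$. Together with the first conclusion, this is the hypothesis of Lemma~\ref{lem:cone}, which gives $\Lambda(Y)>\nr{Y}$. \qed

\section{Compact and Euclidean factors}\label{sec:mixed}

\subsection{Statement of the main result}

Let $U$ be a compact Lie group and $L$ a closed subgroup. Consider
$$
X=G/K\times\R^d\times U/L ,
$$
as a homogeneous space of $G\times\R^d\times U$, and the bundle $E$ defined by a finite-dimensional unitary representation of $K\times L$. Any of the three factors may be trivial; the trivial group $G$ has one series, which is integrable. Every simply connected Riemannian symmetric space has this form, as does every compact homogeneous space $U/L$.

For $\xi\in\R^d$ and an irreducible unitary representation $\gamma$ of $U$, let $\hat f(\sigma,\nu,\xi,\gamma)$ be the transform~\eqref{eq:transform} at the tempered representation $\pi_{\sigma,\nu}\otimes e^{\ii\xi}\otimes\gamma$. It acts on a finite-dimensional space $\cM_{\sigma,\gamma}$.

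\begin{theorem}\label{th:mixed}
An integrable invariant kernel on $E$ is $C_0$-universal if and only if, for every integrable series of $G$ and every $\gamma$ with $\cM_{\sigma,\gamma}\neq0$, the set
$$
\big\{\xi\in\R^d:\ \hat f(\sigma,\nu,\xi,\gamma)\text{ is positive-definite for some }\nu\in\fa^*\big\}
$$
is dense in $\R^d$.
\end{theorem}

For $X=U/L$ and the trivial line bundle, this gives Theorems 2.1 and 3.1 of~\cite{SDSM}. For $X=G/K$, it is Theorem~\ref{th:main}. A cone of positive-definite matrices has $d=1$, the Euclidean coordinate being the logarithm of the determinant, so the density condition must be checked there even for scalar kernels.

\subsection{Proof of the main result}

Suppose the condition holds, and let $u\in L^1(X,E)$ satisfy $T_fu=0$. By Lemma~\ref{lem:tube}, the transform of $f$ is real-analytic in $\nu$ for fixed $\xi$. For each integrable series and each $\gamma$, it is therefore onto for a dense set of $(\nu,\xi)$. By Lemma~\ref{lem:dual}(b) and continuity, $(\pi_{\sigma,\nu}\otimes e^{\ii\xi}\otimes\gamma)(u_v)=0$ for all real $\nu$ and $\xi$. For any $\xi$ and any matrix coefficient $c$ of $\gamma$, Proposition~\ref{prop:unique} then shows that
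$$
g\longmapsto\int_{\R^d}\int_Uu_v(g,z,y)\,e^{\ii\xi\cdot z}\,c(y)\,dy\,dz
$$
is zero in $L^1(G)$. Consequently, the integral of $u_v$ against any function in $C_c(G)$ is an integrable function on $\R^d\times U$ with zero Fourier transform. So $u=0$, and the kernel is universal by Lemma~\ref{lem:dual}(a).

Suppose the condition fails. For some integrable series, some $\gamma$ and some open ball $O\subset\R^d$, the transform of $f$ is singular on all of $\Omega=\fa^*\times O$. Take $b$ from Lemma~\ref{lem:divisor}. Choose $S\in\cM_{\sigma,\gamma}$ and a $K$-finite vector $h$ such that $w=(\hat bS)h$ is not identically zero on $\Omega$. Let $u_0$ be the integral over $\Omega$ of the plane waves defined by $S$ and $h$, with weight
$$
q(\nu)\,e^{-(\nu,\nu)+\ii\nu(H)}\,\chi(\xi),\qquad H\in\fa,\quad\chi\in C_c^\infty(O).
$$
Each component of $u_0$ is a finite sum of products of a wave packet~\eqref{eq:packet} evaluated at $g^{-1}$, a Schwartz function on $\R^d$, and a continuous function on $U$. By Proposition~\ref{prop:packet}, there is $q\neq0$ such that $u_0$ is integrable for all $H$ and $\chi$.

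As in Paragraph~\ref{ss:proof}, the continuous integrable section $u=T_bu_0$ satisfies $T_fu=0$, and its value at the identity is the integral of $w$ against the weight. If this value were zero for all $H$ and $\chi$, then $qw$ would vanish on $\Omega$, and so would $w$. Hence $T_f$ is not injective, and the kernel is not universal. \qed

\section{Examples and applications}\label{sec:examples}

We return to $X=G/K$. Call two series equivalent if, for real parameters, they consist of the same representations up to unitary equivalence. They then impose the same condition in Theorem~\ref{th:main}. This is the case for two principal series whose $\sigma$ are conjugate under the restricted Weyl group~\cite{Knapp}.

\begin{corollary}\label{cor:auto}
Suppose that, up to equivalence, only one integrable series has $\cM_\sigma\neq0$, and that $\dim\cM_\sigma=1$. Then every non-zero integrable invariant kernel on $E$ is $C_0$-universal.
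\end{corollary}

\begin{proof}
If the kernel is not universal, then $\hat f$ vanishes on all integrable series. By~\eqref{eq:plane}, the integrable sections $x\mapsto f(x^{-1})v$ are orthogonal to all their plane waves. Lemma~\ref{lem:dual}(b) and Proposition~\ref{prop:unique} give $f=0$.
\end{proof}

\subsection{Differential forms}

The Plancherel formula for differential forms can involve series other than the principal ones. These never affect universality.

\begin{corollary}\label{cor:forms}
Let $E$ be a homogeneous subbundle of the bundle of complex differential forms on a symmetric space of non-compact type. An integrable invariant kernel on $E$ is $C_0$-universal if and only if, for every principal series with $\cM_\sigma\neq0$, the matrix $\hat f(\sigma,\nu)$ is positive-definite for some $\nu$.
\end{corollary}

\begin{proof}
Here $V\subset\bigwedge\fp_\C$. Suppose that an integrable series with $P$ not minimal has $\cM_\sigma\neq0$. Let $Y$ be the coroot of the highest root of a non-compact simple factor of $\fm$. It is dominant. Its expansion contains a non-compact simple coroot, whose coefficient is unchanged by $W_c$, so every $wY$ is a positive coroot. By Lemma~\ref{lem:cone}, $\Lambda(Y)>\nr{Y}$.

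Let $\delta_c$ and $\delta_n$ be the half-sums of the compact and non-compact roots in $\Psi$. By Frobenius reciprocity, $V$ and $\sigma$ have a $(K\cap M)$-type in common. By the description of these types~\cite[Theorem 9.20]{Knapp}, $V$ has a weight of the form $\Lambda+\delta_n-\delta_c$ plus a sum of roots in $\Psi$. So $Y$ has an eigenvalue on $V$ strictly greater than $\nr{Y}+\delta_n(Y)-\delta_c(Y)$.

Let $s_\fp$ and $s_\fk$ be the sums of the positive eigenvalues of $\ad Y$ on $\fp_\C$ and $\fk_\C$. Then $s_\fp+s_\fk=2\nr{Y}$. As $\ft$-modules, $\fp\cong(\fp\cap\fm)\oplus\fa\oplus\fn$ and $\fk\cong(\fk\cap\fm)\oplus\fn$, so $s_\fp-s_\fk=2\delta_n(Y)-2\delta_c(Y)$. The largest eigenvalue of $Y$ on $\bigwedge\fp_\C$ is therefore $s_\fp=\nr{Y}+\delta_n(Y)-\delta_c(Y)$, a contradiction.
\end{proof}

In degree $0$, only the spherical principal series remains, and Corollary~\ref{cor:auto} gives Theorem 4.1 of~\cite{SDSM}.

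For vector fields on real hyperbolic space of dimension $n\geq3$, the representation $V=\C^n$ splits under $M$ as $\C\oplus\C^{n-1}$. The second summand is irreducible, except for $n=3$, where it is the sum of two Weyl-conjugate characters. A kernel thus has two scalar transforms to be tested, a longitudinal and a transversal one. It is universal exactly when neither vanishes identically.

Next, let $\Delta$ be the Hodge Laplacian on $p$-forms, on any $X$ of non-compact type. The heat kernel of $\Delta$ is continuous and integrable~\cite{BM}. Since $\Delta\geq0$, the operator $e^{-t\Delta}-e^{-2t\Delta}$ has an integrable positive-definite kernel for $t>0$. By Kuga's lemma, $\Delta$ acts on the plane waves of $\pi_{\sigma,\nu}$ by a scalar $x=|\nu|^2+c_\sigma$, with $c_\sigma$ constant. The transform of this kernel is the scalar $e^{-tx}-e^{-2tx}$, which is positive for large $\nu$. The kernel is therefore $C_0$-universal. However, its sections are orthogonal to all square-integrable harmonic forms. These form an infinite-dimensional space when $G$ and $K$ have equal rank and $2p=\dim X$~\cite{Borel}. So the span of the sections is dense in $C_0$ without being dense in $L^2$.

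\subsection{Line bundles over the hyperbolic plane}

Let $G=SL(2,\R)$, and let $\tau$ be the character of weight $n$ of $SO(2)$. One principal series has $\cM_\sigma\neq0$. So does one discrete series representation for each positive value $m=\Lambda(\beta^\vee)$ among $|n|-1,|n|-3,\dots$ All these spaces have dimension one. Since $\nr{\beta^\vee}=1$, the discrete series is integrable exactly when $m\geq2$.

It follows that \emph{all non-zero integrable invariant kernels of weight $n$ are universal if and only if $|n|\leq2$}. For $|n|\leq2$, this is Corollary~\ref{cor:auto}. For $|n|\geq3$, take for $f$ the diagonal matrix coefficient of the vector of weight $n$ in the discrete series with $m=|n|-1$. This is a weighted Bergman kernel. It is integrable, and its transform vanishes on the principal series, so it is not universal.

\subsection{Positive-definite matrices}

Let $X=SL(n,\R)/SO(n)$, the space of positive-definite matrices of determinant one. For each series, the identity component of $M$ is a product of $r\leq n/2$ copies of $SL(2,\R)$, and $\sigma$ has parameters $m_1,\dots,m_r\geq1$. Every coroot is conjugate to $\mathrm{diag}(1,-1,0,\dots,0)$, so $\nr{\beta^\vee}=n-1$. The series is integrable exactly when
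$$
m_j\geq n\qquad\text{for all }j .
$$
For comparison, $\sigma$ is an integrable representation of $M$ as soon as all $m_j\geq2$.

The $SO(2)$-weights of the $j$-th factor of $\sigma$ have absolute value at least $m_j+1$. If $V$ consists of tensors of order at most $n$ over $\C^n$, its weights have absolute value at most $n$, so only principal series need to be tested. For instance, let $V=\bigwedge^j\C^n$ with $2j\neq n$. Under the group of diagonal sign matrices of determinant one, $V$ is a sum of distinct characters, which the Weyl group permutes transitively. By Corollary~\ref{cor:auto}, every non-zero integrable invariant kernel on this bundle, of rank $\binom nj$, is universal.

\subsection{Semisimple Lie groups}

The last application is a scalar one, and is a non-compact counterpart of the compact group example in~\cite{SDSM}. Let $f:G\to\C$ be continuous, integrable, positive-definite, and invariant under conjugation by $K$. Then \emph{the kernel $f(x^{-1}y)$ is $C_0$-universal on $G$ if and only if, for every integrable series, the operator}
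$$
B_{\sigma,\nu}=\int_Gf(g)\,\pi_{\sigma,\nu}(g^{-1})\,dg
$$
\emph{is injective for some $\nu\in\fa^*$.}

Indeed, Lemma~\ref{lem:dual}(a), applied with the trivial subgroup, says that universality means injectivity of $T_f$ on $L^1(G)$. This operator commutes with right translations by $K$. By the Peter--Weyl theorem, it is injective if and only if it is injective on the integrable sections of $G\times_KV$ for each irreducible $(\tau,V)$. There it agrees with the operator of the integrable positive-definite kernel given by $f_\tau(g)=\int_Kf(gk)\tau(k)^{-1}dk$, and $\hat f_\tau(\sigma,\nu)S=SB_{\sigma,\nu}$. The operator $B_{\sigma,\nu}$ commutes with $K$, so it is injective exactly when all the matrices $\hat f_\tau(\sigma,\nu)$ are invertible. The claim follows from Theorem~\ref{th:main}, because the zero sets of countably many non-zero real-analytic functions cannot cover $\fa^*$.

\end{document}
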